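\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Eig}{{\rm Eig}^{\downarrow}}
\newcommand{\Sing}{{\rm Sing}^{\downarrow}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{Gap-free combined perturbation bounds for Hermitian eigenproblems
and singular value decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
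\maketitle

\begin{abstract}
An exact remainder is given for the Hoffman--Wielandt inequality for Hermitian
matrices and for its Schatten $p$-norm version, $1<p<\infty$. It yields combined
bounds for the changes of the eigenvalues and the residuals of a common set of
approximate eigenvectors. The bounds need no spectral gap and no smallness
assumption, and their constants do not depend on the dimension. The exponents are
optimal, and so is the constant for $1<p\le2$. We also determine all unitarily
invariant norms in which near equality in the Lidskii--Mirsky inequality forces,
uniformly in the dimension, an approximate common ordered eigenbasis. They are the
norms with a uniformly K-monotone gauge function, and for them the eigenvectors of
the sum of the two matrices provide such a basis. The corresponding results for
singular values include a sharp stability form of von Neumann's trace inequality.
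\end{abstract}

\noindent{\bf Keywords} combined perturbation bound, eigenvalue, singular value,
residual, Hoffman--Wielandt inequality, Lidskii's theorem, unitarily invariant norm

\noindent{\bf AMS subject classification} 15A42, 15A60, 47A55, 65F15

\section{Introduction}

We write $X^H$ for the conjugate transpose of $X\in\C^{m\times n}$, and regard
$\C^{m\times n}$ as a real space with inner product
$\langle X,Y\rangle={\rm Re}\tr(X^HY)$. The singular values of $X$, in nonincreasing
order and continued by zeros, form the sequence $s(X)=(s_1(X),s_2(X),\ldots)$.
The diagonal matrices $\Eig(X)$ and $\Sing(X)$ carry the eigenvalues (for Hermitian
$X$) and the singular values in nonincreasing order. For square $X$, $\Diag(X)$ is the
diagonal matrix with entries ${\rm Re}\,X_{jj}$. A symmetric gauge function $\Phi$
is a norm on the finitely supported real sequences that is invariant under
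permutations and sign changes. It defines the unitarily invariant norm
$\|X\|_\Phi=\Phi(s(X))$ on matrices of every size. The Schatten norms are denoted by
$\|\cdot\|_p$, so that $\|\cdot\|_\infty$ is the spectral norm; for $p=2$ we write
$\|\cdot\|_F$. For nonincreasing sequences, $y\prec_w x$ means
$\sum_{j\le k}y_j\le\sum_{j\le k}x_j$ for all $k$, and $y\prec x$ means that in
addition the total sums agree. For nonnegative sequences, $y\prec_wx$ implies
$\Phi(y)\le\Phi(x)$. A dot denotes differentiation with respect to $t$.

\medskip
Let $A$ and $\wt A=A+\Delta A$ be Hermitian of order $n$, and put
\[
\Lambda=\Eig(A)=\diag(\lambda_1,\ldots,\lambda_n),\qquad
\wt\Lambda=\Eig(\wt A)=\diag(\wt\lambda_1,\ldots,\wt\lambda_n).
\]
The Lidskii--Mirsky theorem \cite{bh97,mi60} states that
$s(\wt\Lambda-\Lambda)\prec_w s(\Delta A)$, that is,
\begin{equation}\label{mirsky}
\|\wt\Lambda-\Lambda\|_\Phi\le\|\Delta A\|_\Phi\qquad\text{for every }\Phi.
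\end{equation}
It contains the inequalities of Weyl and of Hoffman and Wielandt. A combined bound
adds an eigenvector term to the left-hand side, so that both effects are charged to
the same perturbation. Such bounds go back to Davis \cite{da63}. Li and Sun
\cite{ls07} combined the $\sin\Theta$ theorem of Davis and Kahan \cite{dk70} with an
eigenvalue bound. For orthonormal bases $U_1,\wt U_1$ of eigenspaces of $A,\wt A$ of
equal dimension, with canonical angles $\Theta$ and spectral separation
$\delta_{12}$, they proved
\begin{equation}\label{lisun}
(1-\|\sin\Theta\|_\infty^2)\,
\|\Eig(\wt U_1^H\wt A\wt U_1)-\Eig(U_1^HAU_1)\|_F^2
+\delta_{12}^2\|\sin\Theta\|_F^2\le\|\Delta AU_1\|_F^2 .
\end{equation}
Chen and Xu \cite{cx25} followed an analytic block decomposition of $A+t\Delta A$,
which carries bases $U_1,\ldots,U_k$ of complementary eigenspaces to bases
$\wt U_1,\ldots,\wt U_k$, and obtained
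\begin{equation}\label{chenxu}
\|\wt\Lambda-\Lambda\|_F^2+\sum_{j=1}^k\delta_{j,\min}^2\|\wt U_j-U_j\|_F^2
\le\|\Delta A\|_F^2 .
\end{equation}
Here $\delta_{j,\min}$ is the least gap between the $j$th block and the others for
$0\le t\le1$.

The eigenvector terms in \eqref{lisun} and \eqref{chenxu} vanish when the gaps close,
and they carry little information when the spectrum is dense. No bound on angles can
avoid this, because the eigenvectors of a nearly scalar matrix are arbitrary. The
equality case of \eqref{mirsky}, however, involves no gap. In the Frobenius norm
\cite{th75}, and in any strictly convex norm \cite{mrs18}, equality holds exactly
when $A=Q\Lambda Q^H$ and $\wt A=Q\wt\Lambda Q^H$ with the same unitary $Q$. This
suggests measuring the eigenvector part by residuals. For a set
$J\subseteq\{1,\ldots,n\}$ with $r\ge1$ elements, let $\Lambda_J,\wt\Lambda_J$ be the
corresponding principal submatrices. For $Q\in\C^{n\times r}$ with $Q^HQ=I$, put
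\begin{equation}\label{res}
R(Q)=AQ-Q\Lambda_J,\qquad \wt R(Q)=\wt AQ-Q\wt\Lambda_J .
\end{equation}
When $J=\{1,\ldots,n\}$ we define
\begin{equation}\label{rho}
\rho_\Phi(A,\wt A)=\min_{Q\ {\rm unitary}}
\big(\|A-Q\Lambda Q^H\|_\Phi+\|\wt A-Q\wt\Lambda Q^H\|_\Phi\big).
\end{equation}
This is the distance from $(A,\wt A)$ to the pairs that have the same spectra and a
common ordered eigenbasis. We ask whether the slack in \eqref{mirsky} controls it, and
in which norms. For Hermitian matrices our answers are the following.

\begin{enumerate}
\item[(a)] The slack can be computed exactly (Theorem \ref{t:id}). If $U(t)$ is an
ordered eigenbasis of $A+t\Delta A$ as in Lemma \ref{l:path}, then
\begin{equation}\label{introid}
\|\Delta A\|_F^2=\|\wt\Lambda-\Lambda\|_F^2
+\int_0^1\frac{\|AU(t)-U(t)\Lambda\|_F^2}{t^2}\dd t .
\end{equation}
There is such an identity for every continuously differentiable function of a matrix
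that depends only on its singular values.

\item[(b)] There is always a unitary $Q$ with
\begin{equation}\label{introF}
\|\wt\Lambda-\Lambda\|_F^2+\|AQ-Q\Lambda\|_F^2+\|\wt AQ-Q\wt\Lambda\|_F^2
\le\|\Delta A\|_F^2,
\end{equation}
and for each $j$ there is a unit vector $u$ with
\begin{equation}\label{introW}
|\wt\lambda_j-\lambda_j|^2+\|Au-\lambda_ju\|^2+\|\wt Au-\wt\lambda_ju\|^2
\le\|\Delta A\|_\infty^2 .
\end{equation}
The coefficient $1$ of the residual terms is best possible in both. They are cases of
Theorem \ref{t:p}, which covers every index set and every Schatten norm with
$1<p<\infty$.

\item[(c)] Near equality in \eqref{mirsky} forces $\rho_\Phi/\|\Delta A\|_\Phi$ to be
small, uniformly in $n$, if and only if $\Phi$ satisfies a condition on vectors called
uniform K-monotonicity (Theorem \ref{t:char}). The condition holds for all uniformly
convex gauge functions and for some that are not even strictly convex. It fails for the
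spectral, trace and Ky Fan norms.

\item[(d)] For the norms in (c), any ordered eigenbasis of $A+\wt A$ attains
\eqref{rho} up to a factor that depends only on $\Phi$ (Theorem \ref{t:mid}).
\end{enumerate}

Differentiating eigenvalues along $A+t\Delta A$ is a classical way to prove Lidskii's
theorem \cite[II.6.5]{ka80}. Keeping the eigenvector terms in that computation is the
idea of \cite{cx25}, and it is our starting point. The new step is to differentiate
the difference quotient of the eigenvalues, which removes every division by a gap. In
the quadratic case this is related to the fact that the identity minus Hardy's
averaging operator is an isometry of $L^2(0,\infty)$ \cite{bhs65}. The closest gap-free
result that we know is Carlier's Fenchel--Young inequality with a remainder
\cite{ca23}, from which a version of \eqref{introF} with a weaker constant can be
extracted. It rests on Minty's parametrization of monotone graphs \cite{mi62}, which we
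use for (d). Bounds for the distance to commuting pairs in terms of the commutator,
such as \cite{bk26,ks16}, address a different question, since $A\wt A-\wt AA$ can be
arbitrarily large while $\Delta A$ stays fixed.

Hermitian matrices are treated in Section 2 and the singular value decomposition (SVD)
in Section 3. Section 4 gives concluding remarks.

\section{Gap-free bounds of eigenvalues and eigenvectors}

We begin with two lemmas. The first is standard.

\begin{Lemma}\label{l:path}
Let $A(t)=A+t\Delta A$ and $\Lambda(t)=\Eig(A(t))$ for $0\le t\le1$. Then $\Lambda(t)$
is Lipschitz, and there are unitary matrices $U(t)$ with $A(t)=U(t)\Lambda(t)U(t)^H$
such that, outside a finite set, $U(t)$ and $\Lambda(t)$ are analytic and
\begin{equation}\label{deriv}
\dot\Lambda(t)=\Diag\big(U(t)^H\Delta A\,U(t)\big).
\end{equation}
\end{Lemma}

\begin{proof}
The Lipschitz property follows from \eqref{mirsky}. By Rellich's theorem
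\cite[II.6]{ka80}, a Hermitian matrix depending analytically on $t\in\R$ has analytic
eigenvalues and an analytic orthonormal basis of eigenvectors. Two of these eigenvalue
functions either coincide or meet at finitely many points of $[0,1]$. Between such
points a fixed permutation puts them in order. Differentiation gives
$U^H\Delta AU=\dot\Lambda(t)+U^H\dot U\Lambda(t)-\Lambda(t)U^H\dot U$, and the last two
terms cancel on the diagonal.
\end{proof}

Let $m\ge r$. We call $F:\C^{m\times r}\to\R$ \emph{admissible} if it is continuously
differentiable and $F(X)$ depends only on $s(X)$. For a diagonal $r\times r$ matrix
$K$ we write $F(K)$ for the common value of $F(QK)$ over all $Q$ with $Q^HQ=I$. The
first order Taylor remainder of $F$ is
\[
\beta_F(X,Y)=F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle .
\]
It is nonnegative if $F$ is convex, and equals $\|X-Y\|_F^2$ if $F=\|\cdot\|_F^2$.

\begin{Lemma}\label{l:calc}
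For $0\le t\le1$ let $\Gamma(t)$ be a real diagonal $r\times r$ matrix, Lipschitz in
$t$. Let $Q(t),Y(t)\in\C^{m\times r}$ be bounded and measurable, with $Q(t)^HQ(t)=I$ and
$\dot\Gamma(t)=\Diag(Q(t)^HY(t))$ almost everywhere. Put
\begin{equation}\label{Rt}
R(t)=Q(t)\big(\Gamma(t)-\Gamma(0)\big)-tY(t),\qquad
\wt R(t)=Q(t)\big(\Gamma(t)-\Gamma(1)\big)+(1-t)Y(t).
\end{equation}
Then for every admissible $F$,
\begin{equation}\label{calc}
\int_0^1F(Y)\dd t-F\big(\Gamma(1)-\Gamma(0)\big)
=\int_0^1\beta_F\Big(Y,\,Y+\frac Rt\Big)\dd t
=\int_0^1\beta_F\Big(Y,\,Y-\frac{\wt R}{1-t}\Big)\dd t .
\end{equation}
\end{Lemma}

\begin{proof}
We first show that, for real diagonal $K$ and $Q^HQ=I$,
\begin{equation}\label{grad}
\nabla F(QK)=QG\quad\text{with $G$ real, diagonal and independent of $Q$.}
\end{equation}
By unitary invariance it suffices to consider
$Q=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. For diagonal unitary $P,P'$,
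the map $X\mapsto\diag(P,P')XP^H$ preserves $F$ and fixes $QK$. Hence it fixes
$\nabla F(QK)$, whose off-diagonal entries must therefore vanish. The diagonal entries
are real because $F(K+{\rm i}K')=F(K-{\rm i}K')$ for all real diagonal $K'$. This
proves \eqref{grad}.

Now let $K(t)=(\Gamma(t)-\Gamma(0))/t$. This matrix is bounded and locally Lipschitz on
$(0,1]$, and
\[
QK=Y+R/t,\qquad t\dot K=\dot\Gamma-K .
\]
Let $G(t)$ be given by \eqref{grad}. Since $G$ is real and diagonal,
$\tr(G\dot\Gamma)=\langle QG,Y\rangle$. Thus, almost everywhere,
\begin{align*}
\frac{\rm d}{{\rm d}t}\big[tF(K)\big]
&=F(K)+\tr\big(G(\dot\Gamma-K)\big)\\
&=F(QK)+\langle\nabla F(QK),Y-QK\rangle=F(Y)-\beta_F(Y,QK).
\end{align*}
The right-hand side is bounded, and $tF(K(t))\to0$ as $t\to0$. Integration gives the
first equality in \eqref{calc}.

For the second, let $\wt K(t)=(\Gamma(1)-\Gamma(t))/(1-t)$. Then
$Q\wt K=Y-\wt R/(1-t)$, and the same computation shows that the derivative of
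$-(1-t)F(\wt K)$ is $F(Y)-\beta_F(Y,Q\wt K)$. Integrate again.
\end{proof}

\begin{Theorem}\label{t:id}
Let $A,\wt A\in\C^{n\times n}$ be Hermitian, and let $J\subseteq\{1,\ldots,n\}$ have
$r\ge1$ elements. Let $U_J(t)$ consist of the columns with indices in $J$ of the matrix
$U(t)$ in Lemma \ref{l:path}. Put
\[
Y(t)=\Delta AU_J(t),\quad R(t)=AU_J(t)-U_J(t)\Lambda_J,\quad
\wt R(t)=\wt AU_J(t)-U_J(t)\wt\Lambda_J .
\]
Then for every admissible $F$ on $\C^{n\times r}$,
\begin{equation}\label{id}
\int_0^1F(Y)\dd t-F(\wt\Lambda_J-\Lambda_J)
=\int_0^1\beta_F\Big(Y,\,Y+\frac Rt\Big)\dd t
=\int_0^1\beta_F\Big(Y,\,Y-\frac{\wt R}{1-t}\Big)\dd t .
\end{equation}
For $r=n$ the left-hand side is $F(\Delta A)-F(\wt\Lambda-\Lambda)$, and in particular
\begin{equation}\label{idF}
\|\Delta A\|_F^2-\|\wt\Lambda-\Lambda\|_F^2
=\int_0^1\frac{\|R(t)\|_F^2}{t^2}\dd t
=\int_0^1\frac{\|\wt R(t)\|_F^2}{(1-t)^2}\dd t .
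\end{equation}
\end{Theorem}

\begin{proof}
Apply Lemma \ref{l:calc} with $\Gamma(t)=\Lambda_J(t)$ and $Q(t)=U_J(t)$. The
hypothesis on $\dot\Gamma$ follows from \eqref{deriv}. We have
$A(t)U_J(t)=U_J(t)\Lambda_J(t)$, $A=A(t)-t\Delta A$ and $\wt A=A(t)+(1-t)\Delta A$, so
the matrices \eqref{Rt} are the stated residuals.
\end{proof}

To turn the identity into a bound we use the uniform convexity of the Schatten norms.
For $1<p<\infty$ put
\begin{equation}\label{const}
q=\max\{p,2\},\qquad c_p=\min\Big\{p-1,\ \frac1{p-1}\Big\},\qquad
\|X\|_{p,r}=\Big(\sum_{j=1}^rs_j(X)^p\Big)^{1/p}.
\end{equation}
The function $\|\cdot\|_p^q$ is convex and admissible.

\begin{Lemma}\label{l:conv}
Let $1<p<\infty$, and let $\nu$ be the probability measure on $[0,1]$ with density
proportional to $\max\{t,1-t\}^{-q}$. In the setting of Lemma \ref{l:calc},
\begin{equation}\label{avg}
\|\Gamma(1)-\Gamma(0)\|_p^q+c_p\int_0^1\big(\|R(t)\|_p^q+\|\wt R(t)\|_p^q\big)\dd\nu(t)
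\le\int_0^1\|Y(t)\|_p^q\dd t .
\end{equation}
\end{Lemma}

\begin{proof}
Let $F=\|\cdot\|_p^q$ and $a=\min\{p-1,1\}$. For all matrices $X,Z$ of the same size,
\begin{equation}\label{bcl}
\tfrac12\big(F(X+Z)+F(X-Z)\big)\ge F(X)+aF(Z).
\end{equation}
For $p\le2$ this is the optimal $2$-uniform convexity inequality of Ball, Carlen and
Lieb \cite{bcl94}, and for $p\ge2$ it is the Clarkson--McCarthy inequality \cite{mc67}.

We use a halving argument as in \cite{li90}. Fix $X$ and put
$b(Z)=\beta_F(X+Z,X)\ge0$. Applying \eqref{bcl} to $X+Z/2$ and $Z/2$ gives
$b(Z)\ge2b(Z/2)+2^{1-q}aF(Z)$. By iteration,
\[
b(Z)\ge aF(Z)\sum_{k\ge1}2^{(1-q)k}=\frac{a}{2^{q-1}-1}\,\|Z\|_p^q .
\]
Averaging the two identities in \eqref{calc}, we obtain
\[
\int_0^1F(Y)\dd t-F\big(\Gamma(1)-\Gamma(0)\big)
\ge\frac a{2(2^{q-1}-1)}\int_0^1
\frac{\|R(t)\|_p^q+\|\wt R(t)\|_p^q}{\max\{t,1-t\}^q}\dd t .
\]
Finally, $\int_0^1\max\{t,1-t\}^{-q}\dd t=2(2^{q-1}-1)/(q-1)$ and $a/(q-1)=c_p$.
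\end{proof}

\begin{Theorem}\label{t:p}
Let $A,\wt A\in\C^{n\times n}$ be Hermitian, let $J\subseteq\{1,\ldots,n\}$ have
$r\ge1$ elements, and let $1<p<\infty$. Then there is $Q\in\C^{n\times r}$ with
$Q^HQ=I$ such that
\begin{equation}\label{main}
\|\wt\Lambda_J-\Lambda_J\|_p^q
+c_p\big(\|AQ-Q\Lambda_J\|_p^q+\|\wt AQ-Q\wt\Lambda_J\|_p^q\big)
\le\|\Delta A\|_{p,r}^q .
\end{equation}
One can take $Q=U_J(t)$ for some $t\in[0,1]$. Even for $r=n\le3$, the exponent $q$
cannot be replaced by a smaller positive exponent, whatever positive constant is used.
For $1<p\le2$ the constant $c_p=p-1$ cannot be increased.
\end{Theorem}

\begin{proof}
Apply Lemma \ref{l:conv} to the matrices in Theorem \ref{t:id}. Since
$s_j(\Delta AU_J(t))\le s_j(\Delta A)$, we have $\|Y(t)\|_p\le\|\Delta A\|_{p,r}$.
Choosing $t$ at which $\|R(t)\|_p^q+\|\wt R(t)\|_p^q$ does not exceed its
$\nu$-average gives \eqref{main}.

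For optimality, let $\Pi=\diag(1,-1)$, $A=\eps\Pi$ and $\wt A=I-\eps\Pi$, with
$\eps>0$ small and $r=n=2$. Then $\wt\Lambda-\Lambda=I$ and $\Delta A=I-2\eps\Pi$, so
\[
\|\Delta A\|_p^2-\|\wt\Lambda-\Lambda\|_p^2=2^{2/p}\cdot4(p-1)\eps^2+O(\eps^4).
\]
For any unitary $Q$ we have $R(Q)Q^H=\eps(\Pi-Q\Pi Q^H)$ and
$\wt R(Q)Q^H=-\eps(\Pi+Q\Pi Q^H)$. A traceless Hermitian $2\times2$ matrix $Z$
satisfies $\|Z\|_p^2=2^{2/p-1}\|Z\|_F^2$. The parallelogram law therefore gives
\[
\|R(Q)\|_p^2+\|\wt R(Q)\|_p^2=2^{2/p}\cdot4\eps^2\qquad\text{for every unitary }Q.
\]
Letting $\eps\to0$ shows that the exponent must be at least $2$, and that with exponent
$2$ the constant is at most $p-1$.

Next let $A=\diag(1,\eps,-\eps)$, $\wt A=\diag(2,-\eps,\eps)$ and $r=n=3$. Then
$\wt\Lambda-\Lambda=\diag(1,0,0)$ and $\|\Delta A\|_p=1+O(\eps^p)$. For every unitary
$Q$, the matrix $\wt R(Q)-R(Q)$ differs from $\Delta AQ$ by a matrix of rank one, so
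its norm is at least $s_2(\Delta A)=2\eps$. Hence the exponent must also be at least
$p$.
\end{proof}

\begin{Remark}
With $p=2$, the cases $r=n$ and $r=1$ of \eqref{main} are \eqref{introF} and
\eqref{introW}. For $A=\Pi$ and $\wt A=-\Pi$, both hold with equality for every $Q$
and every $u$. For this pair the left-hand side of \eqref{chenxu} is zero, because the
eigenvalues collide at $t=1/2$.
\end{Remark}

When gaps are present, residuals can be converted into angles. Only the gaps of $A$
and $\wt A$ are needed, and the selected eigenvalues may interlace with the others.

\begin{Corollary}\label{c:sin}
In Theorem \ref{t:p}, suppose that $|\lambda_i-\lambda_j|\ge\delta$ and
$|\wt\lambda_i-\wt\lambda_j|\ge\delta$ for all $i\in J$, $j\notin J$, where $\delta>0$.
Let $\Theta$ be the matrix of canonical angles between the eigenspaces of $A$ and
$\wt A$ that belong to $J$. Then
\[
\|\wt\Lambda_J-\Lambda_J\|_p^q+2c_p(\delta/\pi)^q\|\sin\Theta\|_p^q
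\le\|\Delta A\|_{p,r}^q .
\]
\end{Corollary}

\begin{proof}
Let $U_\perp$ and $\wt U_\perp$ contain the orthonormal eigenvectors of $A$ and $\wt A$
with indices outside $J$. For Hermitian $M,N$ whose spectra are at distance at least
$\delta$, one has $\delta\|X\|_p\le\frac\pi2\|MX-XN\|_p$ \cite{bdm83},
\cite[VII.2]{bh97}. We apply this to
$U_\perp^HR(Q)=\Lambda_{J^c}U_\perp^HQ-U_\perp^HQ\Lambda_J$ and to its analogue for
$\wt A$. With the triangle inequality for the sines of canonical angles, this gives
\[
\|\sin\Theta\|_p\le\|U_\perp^HQ\|_p+\|\wt U_\perp^HQ\|_p
\le\frac\pi{2\delta}\big(\|R(Q)\|_p+\|\wt R(Q)\|_p\big).
\]
Now use \eqref{main} and $(a+b)^q\le2^{q-1}(a^q+b^q)$.
\end{proof}

The constant in Corollary \ref{c:sin} is not claimed to be optimal. For $p=2$ and small
perturbations, \eqref{lisun} and \eqref{chenxu} give a larger coefficient of the angle.

\medskip
We turn to general norms. Let $\mathcal K$ be the set of finitely supported,
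nonnegative, nonincreasing sequences. In the terminology of symmetric spaces (see
\cite{cl17}), $\Phi$ is \emph{uniformly K-monotone} if for every $\eps>0$ there is
$\eta(\eps)\in(0,1)$ such that, for $x,y\in\mathcal K$,
\begin{equation}\label{ukm}
y\prec_wx,\quad\Phi(x-y)\ge\eps\,\Phi(x)\quad\Longrightarrow\quad
\Phi(y)\le(1-\eta(\eps))\,\Phi(x).
\end{equation}
Such a function may be linear on $\mathcal K$ (Remark \ref{r:ex}), so no inequality
like \eqref{bcl} is available. The next two lemmas provide a substitute. For
$x\in\mathcal K$ and an integer $N\ge1$ define
\[
(\sE_Nx)_k=x_{\lceil k/N\rceil},\qquad(\sS_Nx)_k=x_{Nk},\qquad
\bar x_k=\frac1k\sum_{j\le k}x_j .
\]
For a nonnegative sequence with infinite support, $\Phi$ means the supremum over its
finite sections. The triangle inequality gives $\Phi(\sE_Nx)\le N\Phi(x)$. Splitting
$(0,1]$ at the points $8^{-l}$ gives
\begin{equation}\label{hardy}
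\bar x_k=\int_0^1x_{\lceil vk\rceil}\dd v\le\sum_{l\ge1}8^{1-l}(\sE_{8^l}x)_k .
\end{equation}
The first lemma says that \eqref{ukm} makes both Boyd indices \cite{bo69} nontrivial.

\begin{Lemma}\label{l:boyd}
Let $\Phi$ be uniformly K-monotone and $\theta=1-\eta(1/4)$. Then for all
$x\in\mathcal K$ and integers $l\ge0$,
\[
\Phi(\sE_{8^l}x)\le(8\theta)^l\Phi(x),\qquad
\Phi(\sS_{2^l}x)\le2\theta^l\Phi(x),\qquad
\Phi(\bar x)\le\frac8{1-\theta}\Phi(x).
\]
\end{Lemma}

\begin{proof}
Let $y\in\mathcal K$ be obtained by averaging $x$ over each of the index blocks $\{1\}$
and $(4^{j-1},4^j]$, $j\ge1$. Then $y\prec_wx$. Also $\frac14\sE_4x\prec_wy$, since
$y_1=x_1$ and, for $4^{j-1}<k\le4^j$,
\[
\frac14\sum_{i\le k}(\sE_4x)_i\le\sum_{i\le4^{j-1}}x_i\le\sum_{i\le k}y_i .
\]
For $k=1$ and for $2\cdot4^{j-1}<k\le4^j$ we have $(\sE_2y)_k=y_k$, so
$y-\frac12\sE_2y$ agrees with $\frac12y$ there. These indices fill at least half of
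every block, and $y$ is constant on blocks. Hence
$\Phi(y-\frac12\sE_2y)\ge\frac14\Phi(y)$. Since $\frac12\sE_2y\prec_wy$, and $\sE_2$
preserves $\prec_w$, condition \eqref{ukm} gives
\[
\tfrac18\Phi(\sE_8x)\le\tfrac12\Phi(\sE_2y)\le\theta\Phi(y)\le\theta\Phi(x).
\]
Iteration proves the first bound. The third then follows from \eqref{hardy}.

For the second bound, let $y\in\mathcal K$ be any sequence whose nonzero entries are
integer powers of $2$, and let $z$ be the nonincreasing rearrangement of $y-\sS_2y$.
Suppose that $y_i>0$, and let $N\ge i$ be the last index with $y_N=y_i$. For
$N/2<k\le N$ we have $y_k\ge y_i$ and $y_{2k}\le y_i/2$. There are at least
$\lceil i/2\rceil$ such $k$, so $z_{\lceil i/2\rceil}\ge y_i/2$. Thus $y\le2\sE_2z$ and
$\Phi(y)\le4\Phi(y-\sS_2y)$. By \eqref{ukm}, $\Phi(\sS_2y)\le\theta\Phi(y)$. The
nonzero entries of $\sS_2y$ are again powers of $2$, so
$\Phi(\sS_{2^l}y)\le\theta^l\Phi(y)$. For general $x$, choose such a $y$ with
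$y\le x\le2y$.
\end{proof}

For $X\in\C^{m\times n}$ let
$\wh X=\left[\begin{smallmatrix}0&X\\X^H&0\end{smallmatrix}\right]$. If $g$ is an odd
real function and $X=W\Sing(X)V^H$ is a thin SVD, put $g[X]=Wg(\Sing(X))V^H$. Then
$g(\wh X)=\wh{g[X]}$, so $g[X]$ does not depend on the SVD chosen. For uniformly convex
$\Phi$, the next lemma is a consequence of the uniform convexity of $\|\cdot\|_\Phi$;
compare \cite{cks92}. Here only \eqref{ukm} is assumed.

\begin{Lemma}\label{l:rot}
Let $\Phi$ be uniformly K-monotone. For every $\eps>0$ there is $\gamma>0$ such that,
for all $m,n$ and $X,Y\in\C^{m\times n}$,
\[
s(Y)\prec_ws(X),\quad\|X\|_\Phi=1,\quad\big\|\tfrac12(X+Y)\big\|_\Phi\ge1-\gamma
\quad\Longrightarrow\quad\|X-Y\|_\Phi\le\eps .
\]
\end{Lemma}

\begin{proof}
Put $M=(X+Y)/2$, $x=s(X)$, $y=s(Y)$, $w=s(M)$ and $u=x+y$. Let $z$ be the nonincreasing
rearrangement of $|x-w|+|y-w|$. We first prove that, for all integers $k,N\ge1$,
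\begin{equation}\label{sv}
s_{3k-2}(X-Y)\le2u_{Nk}+2\sqrt{Nu_k\bar z_k}.
\end{equation}
Set $a=u_{Nk}$ and $b=u_k$, and define
\[
g(v)={\rm sign}(v)\,\big(\min\{|v|,b\}-a\big)_+,\qquad f(v)=\int_0^vg(\xi)\dd\xi .
\]
Then $g$ is odd, $|g|\le b$, and $0\le g'\le1$ almost everywhere. Hence for all real
$v,v'$,
\[
f(v)-f(v')-g(v')(v-v')=\int_{v'}^v\big(g(\xi)-g(v')\big)\dd\xi
\ge\int_{v'}^v\big(g(\xi)-g(v')\big)g'(\xi)\dd\xi
=\tfrac12\big(g(v)-g(v')\big)^2 .
\]
Let $v$ and $v'$ run over the eigenvalues of $\wh X$ and $\wh M$. Multiply by the
squared modulus of the inner product of the corresponding orthonormal eigenvectors, and
sum. As in the usual proof of Klein's inequality, this gives
\[
\tr f(\wh X)-\tr f(\wh M)-\tr\big(g(\wh M)(\wh X-\wh M)\big)
\ge\tfrac12\|g(\wh X)-g(\wh M)\|_F^2 .
\]
Add the same inequality for $\wh Y$. The linear terms cancel, and the right-hand sides
add up to at least $\frac14\|g(\wh X)-g(\wh Y)\|_F^2$. Dividing by $2$, we get
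\[
\tfrac14\|g[X]-g[Y]\|_F^2\le\sum_j\big(f(x_j)+f(y_j)-2f(w_j)\big).
\]
For $j>Nk$ we have $f(x_j)=f(y_j)=0$ and $f(w_j)\ge0$. Since $f$ is $b$-Lipschitz, the
sum is at most $b\sum_{j\le Nk}z_j\le bNk\bar z_k$. Therefore
\[
s_k(g[X]-g[Y])\le k^{-1/2}\|g[X]-g[Y]\|_F\le2\sqrt{Nu_k\bar z_k}.
\]
For $v\ge0$ we have $v-g(v)=\min\{v,a\}+(v-b)_+$, and $x_k,y_k\le b$. So each of
$X-g[X]$ and $Y-g[Y]$ is the sum of a matrix of spectral norm at most $a$ and a matrix
of rank at most $k-1$. Weyl's inequalities for singular values now give \eqref{sv}.

Let $\zeta>0$ and suppose that $2\gamma<\eta(\zeta)$. We have $y\prec_wx$ and
$w\prec_w(x+y)/2\prec_wx$. Also $\Phi(w)\ge1-\gamma$ and
$\Phi(y)\ge2\Phi(w)-1\ge1-2\gamma$. By \eqref{ukm}, $\Phi(x-y)<\zeta$ and
$\Phi(x-w)<\zeta$, so $\Phi(z)\le3\zeta$. Moreover $\Phi(u)\le2$.

In \eqref{sv} take $N=2^l$, and use
$2\sqrt{Nu_k\bar z_k}\le\alpha u_k+N\bar z_k/\alpha$ with $\alpha>0$. Since
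$s(X-Y)\le\sE_3\big((s_{3k-2}(X-Y))_k\big)$, Lemma \ref{l:boyd} yields
\[
\|X-Y\|_\Phi\le3\Big(2\Phi(\sS_{2^l}u)+\alpha\Phi(u)+\frac{2^l}\alpha\Phi(\bar z)\Big)
\le24\,\theta^l+6\alpha+\frac{72\cdot2^l\,\zeta}{\alpha(1-\theta)} .
\]
Choose $l$, then $\alpha$, then $\zeta$, so that each term is at most $\eps/3$. These
choices, and hence $\gamma$, depend only on $\eps$ and $\Phi$.
\end{proof}

\begin{Theorem}\label{t:char}
For a symmetric gauge function $\Phi$ the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\Phi$ is uniformly K-monotone.
\item[\rm(ii)] For every $\eps>0$ there is $\omega(\eps)\in(0,1)$ such that, for all
$n$ and all Hermitian $A,\wt A\in\C^{n\times n}$,
\[
\rho_\Phi(A,\wt A)\ge\eps\|\Delta A\|_\Phi\quad\Longrightarrow\quad
\|\wt\Lambda-\Lambda\|_\Phi\le(1-\omega(\eps))\|\Delta A\|_\Phi .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We may assume that $\|\Delta A\|_\Phi=1$. Put
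$D=\wt\Lambda-\Lambda$. Given $\eps>0$, take $\gamma$ from Lemma \ref{l:rot}. It
suffices to show that $\|D\|_\Phi\ge1-\eps\gamma$ implies
$\rho_\Phi(A,\wt A)\le6\eps$.

With $U(t)$ from Lemma \ref{l:path}, define
\[
Z(t)=\Delta A-U(t)DU(t)^H,\qquad
\varphi(t)=1-\big\|\tfrac12\big(\Delta A+U(t)DU(t)^H\big)\big\|_\Phi .
\]
By \eqref{mirsky}, $s(D)\prec_ws(\Delta A)$, so $\varphi(t)\ge0$ and
$\|Z(t)\|_\Phi\le2$. The map $\Diag$ does not increase unitarily invariant norms. Hence
\eqref{deriv} gives, almost everywhere,
\begin{equation}\label{pinch}
\big\|\tfrac12(\dot\Lambda(t)+D)\big\|_\Phi\le1-\varphi(t),\qquad
\|\dot\Lambda(t)-D\|_\Phi\le\|Z(t)\|_\Phi .
\end{equation}
Since $\int_0^1\dot\Lambda(t)\dd t=D$, the first inequality implies
$\int_0^1\varphi\dd t\le1-\|D\|_\Phi\le\eps\gamma$. So $\varphi(t)\le\gamma$ outside a
set of measure at most $\eps$. Wherever $\varphi(t)\le\gamma$, Lemma \ref{l:rot} gives
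$\|Z(t)\|_\Phi\le\eps$. Therefore
\begin{equation}\label{Zavg}
\int_0^1\|Z(t)\|_\Phi\dd t\le3\eps .
\end{equation}
The matrix $G(t)=\Lambda(t)-\Lambda-tD$ vanishes at $t=0$ and at $t=1$. Integrating the
second inequality in \eqref{pinch} from both ends gives $2\|G(t)\|_\Phi\le3\eps$ for all
$t$. Finally,
\begin{equation}\label{split}
\begin{aligned}
A-U(t)\Lambda U(t)^H&=U(t)G(t)U(t)^H-tZ(t),\\
\wt A-U(t)\wt\Lambda U(t)^H&=U(t)G(t)U(t)^H+(1-t)Z(t).
\end{aligned}
\end{equation}
By \eqref{Zavg} there is a $t$ with $\|Z(t)\|_\Phi\le3\eps$, and for this $t$ we obtain
$\rho_\Phi(A,\wt A)\le6\eps$.

(ii)$\Rightarrow$(i). We first show that, for nonincreasing $x,y\in\R^n$ with entries
of any sign,
\begin{equation}\label{signed}
y\prec x,\quad\Phi(x-y)>\eps\,\Phi(x)\quad\Longrightarrow\quad
\Phi(y)\le(1-\omega(\eps))\Phi(x).
\end{equation}
By Horn's theorem \cite{ho54}, $y\prec x$ implies that some Hermitian $\Delta A$ has
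eigenvalues $x$ and diagonal $y$. Let $A=\tau\diag(n,\ldots,1)$. First order
perturbation of simple eigenvalues shows that $D=\wt\Lambda-\Lambda\to\diag(y)$ as
$\tau\to\infty$. By the triangle inequality and \eqref{mirsky},
\[
\rho_\Phi(A,\wt A)\ge\min_Q\|\Delta A-QDQ^H\|_\Phi
\ge\|\Eig(\Delta A)-\Eig(D)\|_\Phi\longrightarrow\Phi(x-y).
\]
So (ii) applies for large $\tau$, and \eqref{signed} follows in the limit.

Let $1_N$ and $0_N$ be the vectors of $N$ ones and $N$ zeros. For $x=(1_N,0_N)$ and
$y=\frac121_{2N}$ we have $\Phi(x-y)=\Phi(y)\ge\frac12\Phi(x)$. By \eqref{signed},
$\Phi(1_{2N})\le2(1-\omega(1/3))\Phi(1_N)$. Hence $\Phi(1_N)/N\to0$ along the powers
of $2$.

Now let $x,y\in\mathcal K$ be supported in $\{1,\ldots,n\}$, with $y\prec_wx$ and
$\Phi(x-y)\ge\eps\Phi(x)>0$. Put $a=\sum_j(x_j-y_j)\ge0$, and define vectors in
$\R^{n+N}$ by
\[
x'=\Big(x,\,-\frac aN1_N\Big),\qquad y'=(y,\,0_N).
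\]
They are nonincreasing, and $y'\prec x'$. As $N\to\infty$ along the powers of $2$, we
have $\Phi(x')\to\Phi(x)$ and $\Phi(x'-y')\to\Phi(x-y)$. Applying \eqref{signed} with
$\eps/2$ and passing to the limit gives \eqref{ukm} with $\eta(\eps)=\omega(\eps/2)$.
\end{proof}

\begin{Remark}\label{r:ex}
A uniformly convex $\Phi$ satisfies \eqref{ukm}, because $y\prec_wx$ implies
$\Phi(y)\le\Phi((x+y)/2)$. The trace norm does not: take $x=(2,0)$ and $y=(1,1)$. Nor
does the Ky Fan $k$-norm for any $k\ge1$: take $x=1_{k+1}$ and $y=(1_k,0)$.

The Lorentz gauge function, given on $\mathcal K$ by
$\Phi(x)=\sum_k(\sqrt k-\sqrt{k-1})x_k$, is linear on $\mathcal K$ and still satisfies
\eqref{ukm}. To see this, let $y\prec_wx$ and $\Phi(x)=1$. Put
$a(v)=\#\{k:x_k>v\}^{1/2}$ and $b(v)=\#\{k:y_k>v\}^{1/2}$. With integrals over
$[0,x_1)$, we have $\int a=1$ and $\int b=\Phi(y)$. Weak majorization means that
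$\int_v^{x_1}(a^2-b^2)\ge0$ for all $v$. Since $1/a$ is nondecreasing, it follows that
$\int(a^2-b^2)/a\ge0$. Hence
\[
1-\Phi(y)=\int\frac{a^2-b^2}{2a}+\int\frac{(a-b)^2}{2a}
\ge\frac12\Big(\int|a-b|\Big)^2 .
\]
Writing $x$ and $y$ as integrals of the indicators of their level sets gives
$\Phi(x-y)\le\int|a^2-b^2|^{1/2}\le(2\int|a-b|)^{1/2}$. Thus
$1-\Phi(y)\ge\Phi(x-y)^4/8$.
\end{Remark}

The bases used so far depend on a value of $t$ that is not known in advance. At the
cost of a constant, one can always take $t=1/2$. Let $L_\Phi\in[1,\infty]$ be the least
constant such that
\[
\|h(X)-h(Y)\|_\Phi\le L_\Phi\|X-Y\|_\Phi
\]
for all Hermitian $X,Y$ of any common order and all $1$-Lipschitz $h:\R\to\R$. For the
Frobenius norm it is well known that $L_\Phi=1$. Potapov and Sukochev \cite{ps11} proved
that this constant, then denoted by $L_p$, is finite for the Schatten norms with
$1<p<\infty$.

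\begin{Theorem}\label{t:mid}
Let $\Phi$ be uniformly K-monotone. Then $L_\Phi<\infty$. If $A,\wt A$ are Hermitian and
$Q$ is any unitary matrix with $A+\wt A=Q\,\Eig(A+\wt A)Q^H$, then
\[
\max\big\{\|A-Q\Lambda Q^H\|_\Phi,\ \|\wt A-Q\wt\Lambda Q^H\|_\Phi\big\}
\le(1+L_\Phi)\,\rho_\Phi(A,\wt A).
\]
\end{Theorem}

\begin{proof}
Finiteness follows by Boyd's interpolation argument \cite{bo69}. With $\theta$ from
Lemma \ref{l:boyd}, choose $p_1,p_2\in(1,\infty)$ such that $8^{1-1/p_1}\theta<1$ and
$2^{1/p_2}\theta<1$. Let $z=s(X-Y)$. Given $k$, split the spectral decomposition as
$X-Y=Z_1+Z_2$, where $Z_1$ carries $k$ eigenvalues of largest modulus. Inserting
$h(Y+Z_2)$, we find
\begin{align*}
s_{2k-1}\big(h(X)-h(Y)\big)
&\le L_{p_1}k^{-1/p_1}\|Z_1\|_{p_1}+L_{p_2}k^{-1/p_2}\|Z_2\|_{p_2}\\
&\le L_{p_1}\sum_{l\ge1}8^{(1-l)/p_1}(\sE_{8^l}z)_k
+L_{p_2}\sum_{l\ge0}2^{l/p_2}(\sS_{2^l}z)_k .
\end{align*}
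In the second step we applied \eqref{hardy} to $(z_j^{p_1})_j$, and split the indices
$j>k$ into the blocks $(2^lk,2^{l+1}k]$. By Lemma \ref{l:boyd}, $\Phi$ of the right-hand
side is at most $\Phi(z)$ times a sum of two convergent geometric series. Since
$\|h(X)-h(Y)\|_\Phi$ is at most twice $\Phi$ of the left-hand side, $L_\Phi<\infty$.

Let $Q_0$ attain $\rho=\rho_\Phi(A,\wt A)$. Put $C=A+\wt A$ and
$C_0=Q_0(\Lambda+\wt\Lambda)Q_0^H$. Both $(\lambda_j)$ and $(\wt\lambda_j)$ are
nonincreasing, so the assignment
\[
h(\lambda_j+\wt\lambda_j)=\lambda_j-\wt\lambda_j
\]
is well defined and $1$-Lipschitz. Extend it to a $1$-Lipschitz function on $\R$. Then
$h(C_0)=Q_0(\Lambda-\wt\Lambda)Q_0^H$. Both $\|A-\wt A-h(C_0)\|_\Phi$ and
$\|C-C_0\|_\Phi$ are at most $\rho$, and hence
\[
\|A-\wt A-h(C)\|_\Phi\le(1+L_\Phi)\rho .
\]
The functions $f_\pm(v)=(v\pm h(v))/2$ are nondecreasing, and
\[
A-f_+(C)=\tfrac12\big(A-\wt A-h(C)\big)=f_-(C)-\wt A .
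\]
Monotonicity gives $f_+(C)=Q\,\Eig(f_+(C))Q^H$. By \eqref{mirsky},
$\|f_+(C)-Q\Lambda Q^H\|_\Phi\le\|f_+(C)-A\|_\Phi$. Therefore
$\|A-Q\Lambda Q^H\|_\Phi\le2\|A-f_+(C)\|_\Phi\le(1+L_\Phi)\rho$. The bound for $\wt A$
follows in the same way with $f_-$.
\end{proof}

In the Frobenius norm this gives a converse to \eqref{introF}. Up to absolute
constants, the slack is determined by the best weighted residuals.

\begin{Corollary}\label{c:two}
For Hermitian $A,\wt A$ and $0<t<1$ let
\[
\mu(t)=\min_{Q\ {\rm unitary}}\Big(\frac{\|AQ-Q\Lambda\|_F}t
+\frac{\|\wt AQ-Q\wt\Lambda\|_F}{1-t}\Big).
\]
Then
\[
\frac14\int_0^1\mu(t)^2\dd t\le\|\Delta A\|_F^2-\|\wt\Lambda-\Lambda\|_F^2
\le4\int_0^1\mu(t)^2\dd t .
\]
\end{Corollary}

\begin{proof}
For the first inequality take $Q=U(t)$ and use both identities in \eqref{idF}. For the
second, apply Theorem \ref{t:mid} to the pair $(1-t)A$, $t\wt A$, whose sum is $A(t)$.
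It gives $(1-t)\|R(t)\|_F\le2t(1-t)\mu(t)$. Insert this in \eqref{idF}.
\end{proof}

\section{Gap-free bounds of singular values and singular vectors}

In this section $B$ and $\wt B=B+\Delta B$ belong to $\C^{m\times n}$ with $m\ge n$, and
\[
\Sigma=\Sing(B)=\diag(\sigma_1,\ldots,\sigma_n),\qquad
\wt\Sigma=\Sing(\wt B)=\diag(\wt\sigma_1,\ldots,\wt\sigma_n).
\]
The counterpart of \eqref{mirsky} is Mirsky's theorem \cite{mi60}:
\begin{equation}\label{mirsky2}
s(\wt\Sigma-\Sigma)\prec_ws(\Delta B).
\end{equation}

\begin{Lemma}\label{l:svd}
Let $B(t)=B+t\Delta B$ and $\Sigma(t)=\Sing(B(t))$ for $0\le t\le1$. Then $\Sigma(t)$ is
Lipschitz, and there are thin SVDs $B(t)=W(t)\Sigma(t)V(t)^H$, with
$W(t)\in\C^{m\times n}$ and $V(t)\in\C^{n\times n}$ measurable in $t$, such that outside
a finite set
\begin{equation}\label{deriv2}
\dot\Sigma(t)=\Diag\big(W(t)^H\Delta B\,V(t)\big).
\end{equation}
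\end{Lemma}

\begin{proof}
The Lipschitz property follows from \eqref{mirsky2}. Apply Rellich's theorem to
$B(t)^HB(t)$. After removing finitely many points from $[0,1]$, we have on each
remaining interval analytic orthonormal eigenvectors $v_j(t)$ for the ordered
eigenvalues $\sigma_j(t)^2$, and each $\sigma_j(t)$ is either positive throughout or
identically zero there.

In the positive case put $w_j(t)=B(t)v_j(t)/\sigma_j(t)$. The derivative of
$\sigma_j(t)^2$ is
\[
v_j^H\big(\Delta B^HB(t)+B(t)^H\Delta B\big)v_j
=2\sigma_j(t)\,{\rm Re}(w_j^H\Delta Bv_j),
\]
which is the $j$th entry of \eqref{deriv2}. These vectors $w_j(t)$ span the range of
$B(t)$. Obtain the other columns of $W(t)$ by Gram--Schmidt orthogonalization of the
standard basis against them; this is a measurable choice. For such a column,
$B(t)v_j(t)\equiv0$ gives $\Delta Bv_j=-B(t)\dot v_j$, so
$w_j^H\Delta Bv_j=0=\dot\sigma_j(t)$. At the removed points take any thin SVD.
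\end{proof}

The next lemma transfers lower bounds from the Hermitian problem to the SVD.

\begin{Lemma}\label{l:shift}
Let $A,\wt A$ be Hermitian. For large $\tau$ put $B=A+\tau I$ and $\wt B=\wt A+\tau I$,
so that $\Sigma=\Lambda+\tau I$ and $\wt\Sigma=\wt\Lambda+\tau I$. Let $W,V$ be unitary
matrices depending on $\tau$ such that $B-W\Sigma V^H$ stays bounded as
$\tau\to\infty$. Then for every $\Phi$,
\begin{align*}
\|B-W\Sigma V^H\|_\Phi&\ge\|A-V\Lambda V^H\|_\Phi-O(1/\tau),\\
\|\wt B-W\wt\Sigma V^H\|_\Phi&\ge\|\wt A-V\wt\Lambda V^H\|_\Phi-O(1/\tau).
\end{align*}
\end{Lemma}

\begin{proof}
With $T=I-WV^H$ we have $B-W\Sigma V^H=A-W\Lambda V^H+\tau T$. Hence $T=O(1/\tau)$ and
$W=V+O(1/\tau)$. Since $WV^H$ is unitary, $T+T^H=T^HT=O(1/\tau^2)$. So the Hermitian
part of $B-W\Sigma V^H$ is $A-V\Lambda V^H+O(1/\tau)$, and similarly for $\wt B$. Taking
Hermitian parts does not increase the norm.
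\end{proof}

\begin{Theorem}\label{t:svd}
Let $B,\wt B\in\C^{m\times n}$ with $m\ge n$, let $1<p<\infty$, and let $q,c_p$ be as in
\eqref{const}.
\begin{enumerate}
\item[\rm(i)] With $W(t),V(t)$ from Lemma \ref{l:svd},
\[
\|\Delta B\|_F^2=\|\wt\Sigma-\Sigma\|_F^2
+\int_0^1\frac{\|B-W(t)\Sigma V(t)^H\|_F^2}{t^2}\dd t .
\]
\item[\rm(ii)] There are $W\in\C^{m\times n}$ and $V\in\C^{n\times n}$ with orthonormal
columns such that
\begin{equation}\label{main2}
\|\wt\Sigma-\Sigma\|_p^q
+c_p\big(\|B-W\Sigma V^H\|_p^q+\|\wt B-W\wt\Sigma V^H\|_p^q\big)\le\|\Delta B\|_p^q .
\end{equation}
The exponent, and for $p\le2$ the constant, are optimal in the sense of Theorem
\ref{t:p}.
\item[\rm(iii)] If $J\subseteq\{1,\ldots,n\}$ has $r\ge1$ elements, there are
$W\in\C^{m\times r}$ and $V\in\C^{n\times r}$ with orthonormal columns such that
\begin{align*}
\|\wt\Sigma_J-\Sigma_J\|_p^q+\frac{c_p}2\Big(
&\|BV-W\Sigma_J\|_p^q+\|B^HW-V\Sigma_J\|_p^q\\
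&+\|\wt BV-W\wt\Sigma_J\|_p^q+\|\wt B^HW-V\wt\Sigma_J\|_p^q\Big)
\le\|\Delta B\|_{p,r}^q .
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $W_J(t),V_J(t)$ consist of the columns with indices in $J$. By \eqref{deriv2},
Lemma \ref{l:calc} applies with $\Gamma(t)=\Sigma_J(t)$, $Q(t)=W_J(t)$ and
$Y(t)=\Delta BV_J(t)$. The matrices \eqref{Rt} are then
\[
BV_J(t)-W_J(t)\Sigma_J\qquad\text{and}\qquad\wt BV_J(t)-W_J(t)\wt\Sigma_J .
\]
For $r=n$ the matrix $V(t)$ is unitary. So \eqref{calc} gives (i), and \eqref{avg} gives
\eqref{main2} for a suitable $t$.

Lemma \ref{l:calc} also applies with the same $\Gamma(t)$, $Q(t)=V_J(t)$ and
$Y(t)=\Delta B^HW_J(t)$. The matrices \eqref{Rt} are now
$B^HW_J(t)-V_J(t)\Sigma_J$ and $\wt B^HW_J(t)-V_J(t)\wt\Sigma_J$. In both cases
$\|Y(t)\|_p\le\|\Delta B\|_{p,r}$. Average the two instances of \eqref{avg}, and choose
$t$ at which the sum of the four residual terms does not exceed its $\nu$-average. This
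proves (iii).

Finally, suppose that \eqref{main2} always holds with some positive exponent and some
positive constant. Apply it to $A+\tau I$ and $\wt A+\tau I$. The inequality keeps the
residuals bounded. By Lemma \ref{l:shift}, a limit point $Q$ of $V$ as $\tau\to\infty$
satisfies \eqref{main}, for $r=n$, with the same exponent and constant. Optimality
therefore follows from Theorem \ref{t:p}.
\end{proof}

\begin{Remark}
For $p=2$, expanding the squares turns \eqref{main2} into
\[
{\rm Re}\tr(B^H\wt B)
+\frac12\big(\|B-W\Sigma V^H\|_F^2+\|\wt B-W\wt\Sigma V^H\|_F^2\big)
\le\sum_{j=1}^n\sigma_j\wt\sigma_j .
\]
This is von Neumann's trace inequality \cite{vn37} with a remainder that measures the
distance to its equality case, namely a simultaneous ordered SVD. The factor $\frac12$
is best possible.
\end{Remark}

For general norms, define
\[
\rho^{\rm s}_\Phi(B,\wt B)=\min_{W,V}
\big(\|B-W\Sigma V^H\|_\Phi+\|\wt B-W\wt\Sigma V^H\|_\Phi\big),
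\]
where $W\in\C^{m\times n}$ and $V\in\C^{n\times n}$ have orthonormal columns.

\begin{Theorem}\label{t:svdchar}
A symmetric gauge function $\Phi$ is uniformly K-monotone if and only if for every
$\eps>0$ there is $\omega(\eps)\in(0,1)$ such that, for all $m\ge n$ and
$B,\wt B\in\C^{m\times n}$,
\begin{equation}\label{char2}
\rho^{\rm s}_\Phi(B,\wt B)\ge\eps\|\Delta B\|_\Phi\quad\Longrightarrow\quad
\|\wt\Sigma-\Sigma\|_\Phi\le(1-\omega(\eps))\|\Delta B\|_\Phi .
\end{equation}
In that case, every thin SVD $B+\wt B=W\,\Sing(B+\wt B)V^H$ satisfies
\begin{equation}\label{mid2}
\max\big\{\|B-W\Sigma V^H\|_\Phi,\ \|\wt B-W\wt\Sigma V^H\|_\Phi\big\}
\le(1+2L_\Phi)\,\rho^{\rm s}_\Phi(B,\wt B).
\end{equation}
\end{Theorem}

\begin{proof}
Let $\Phi$ be uniformly K-monotone. We follow the proof of Theorem \ref{t:char}. Assume
that $\|\Delta B\|_\Phi=1$ and that $D=\wt\Sigma-\Sigma$ satisfies
$\|D\|_\Phi\ge1-\eps\gamma$. Put
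\[
Z(t)=\Delta B-W(t)DV(t)^H,\qquad
\varphi(t)=1-\big\|\tfrac12\big(\Delta B+W(t)DV(t)^H\big)\big\|_\Phi ,
\]
and $G(t)=\Sigma(t)-\Sigma-tD$. By \eqref{deriv2}, both inequalities \eqref{pinch} hold
with $\dot\Sigma$ in place of $\dot\Lambda$. Lemma \ref{l:rot} applies to $\Delta B$ and
$W(t)DV(t)^H$ because of \eqref{mirsky2}. Hence \eqref{Zavg} holds, and
$2\|G(t)\|_\Phi\le3\eps$. The identities \eqref{split} become
\begin{align*}
B-W(t)\Sigma V(t)^H&=W(t)G(t)V(t)^H-tZ(t),\\
\wt B-W(t)\wt\Sigma V(t)^H&=W(t)G(t)V(t)^H+(1-t)Z(t).
\end{align*}
Thus $\rho^{\rm s}_\Phi(B,\wt B)\le6\eps$, which proves \eqref{char2}.

Conversely, assume \eqref{char2}, and let $A,\wt A$ be Hermitian. For large $\tau$, the
choice $W=V$ shows that $\rho^{\rm s}_\Phi(A+\tau I,\wt A+\tau I)\le\rho_\Phi(A,\wt A)$.
By Lemma \ref{l:shift}, the left-hand side tends to the right-hand side as
$\tau\to\infty$. So statement (ii) of Theorem \ref{t:char} holds with $\omega(\eps/2)$ in
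place of $\omega(\eps)$, and $\Phi$ is uniformly K-monotone.

To prove \eqref{mid2}, let $W_0,V_0$ attain $\rho=\rho^{\rm s}_\Phi(B,\wt B)$. Put
$C=B+\wt B$ and $C_0=W_0(\Sigma+\wt\Sigma)V_0^H$. The assignments $h(0)=0$ and
$h(\sigma_j+\wt\sigma_j)=\sigma_j-\wt\sigma_j$ extend to an odd $1$-Lipschitz function,
and $h[C_0]=W_0(\Sigma-\wt\Sigma)V_0^H$. Since
$\|X\|_\Phi\le\|\wh X\|_\Phi\le2\|X\|_\Phi$, we have
$\|h[C]-h[C_0]\|_\Phi\le2L_\Phi\rho$. With $f_\pm(v)=(v\pm h(v))/2$, it follows that
\[
\|B-f_+[C]\|_\Phi=\|\wt B-f_-[C]\|_\Phi=\tfrac12\|B-\wt B-h[C]\|_\Phi
\le\tfrac12(1+2L_\Phi)\rho .
\]
The functions $f_\pm$ are odd and nondecreasing, so
$f_\pm[C]=W\,\Sing(f_\pm[C])V^H$. By \eqref{mirsky2},
$\|f_+[C]-W\Sigma V^H\|_\Phi\le\|f_+[C]-B\|_\Phi$, and likewise for $f_-$ and $\wt B$.
The triangle inequality gives \eqref{mid2}.
\end{proof}

\section{Conclusion}

When the eigenvector part of a perturbation is measured by the residuals of a common
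orthonormal system, combined bounds for Hermitian matrices need no gaps. In the Schatten
norms with $1<p<\infty$ they follow from an exact identity along the segment from $A$ to
$\wt A$. For a general unitarily invariant norm, a dimension-free stability bound for a
full common eigenbasis exists exactly when the gauge function is uniformly K-monotone,
and one spectral decomposition of $A+\wt A$ then gives a basis that is optimal up to a
constant. The same holds for singular values and singular vectors. We have not determined
the best constant in \eqref{main} and \eqref{main2} for $p>2$, nor the best function
$\omega$ in Theorem \ref{t:char} for a general norm.

\end{document}
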